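# Structural Functional Deficiency and Target Controllability: Polynomial-Time Algorithms for a Fixed Number of Functionals or Non-Target States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many independent combinations of $r$ prescribed functionals of a structured linear system can be inferred from its outputs. For almost all realizations this number is $r-\delta$, where the *functional deficiency* $\delta$ is the increase in generic rank when the functionals are appended to the observability matrix. The known criterion for structural functional observability decides whether $\delta=0$, and hence determines $\delta$ when $r=1$. Whether $\delta$ can be computed in deterministic polynomial time was left open. We give such an algorithm for every fixed $r$, and more generally whenever $\delta$ is bounded by a fixed constant. No assumption is made on the network, the sensors, or the dimension of the unobservable subspace. Consequently, structural target controllability of $n-k$ out of $n$ states, previously settled for $k\le 1$, is decidable in deterministic polynomial time for every fixed $k$. The proof combines a degree bound that removes the dynamics with an identity test for static networks, based on the directed grid theorem. The exponent of the running time depends on the fixed constant and is very large.

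## I. INTRODUCTION

In a large network it is rarely possible, and rarely necessary, to reconstruct the whole state. Observers that estimate only a functional $z=Fx$ go back to Luenberger [2], and the property that makes them possible is functional observability [3]. When only the zero pattern of the system is known, one asks for a structural version of this property in the sense of Lin [4]. Structural functional observability (SFO) was introduced by Montanari et al. [5]. Zhang, Fernando and Darouach [1] defined it as a generic property, characterized it by independent walks, and showed that it can be verified in polynomial time.

SFO asks whether all of $z$ can be inferred. When it fails, part of $z$ may still be available. For example, if two states enter a sensor only through a weighted sum, neither can be inferred, but the sum can. Such combinations are what an estimator can still deliver, and also what an eavesdropper can still learn. They are counted by
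$$\delta={\rm grank}\,[O(\bar A,\bar C);\bar F]-{\rm grank}\,O(\bar A,\bar C),$$
where $O$ is the observability matrix and grank denotes generic rank. For a single functional state, [1] obtains $\delta$ from a maximum linking. It also points out that linkings give only an upper bound in general, and that polynomial-time computability is open.

By transposition, this question contains the structural target controllability problem, which goes back to Murota and Poljak [6]. The generic dimension of the whole controllable subspace is well understood [7], [8]. For target sets, criteria are known for directed trees [9], undirected networks [10] and generically diagonalizable systems [11]; see [12] for a recent review and further sufficient conditions. For arbitrary patterns, [1] settles the case of $n-1$ targets. Random substitution gives any of these ranks with high probability [13], but it cannot certify a rank deficiency. We know of no earlier deterministic polynomial-time algorithm for arbitrary patterns with two functionals, or with $n-2$ targets.

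The contributions of this paper are threefold.

First, for every fixed $k$ we compute $\min\{\delta,k\}$ in deterministic polynomial time, for all structured systems (Theorem 3). This answers the question of [1] for any fixed number of functionals. It also decides structural target controllability with at least $n-k$ targets, and structural output controllability with at least $n-k$ outputs (Corollaries 1 and 2).

Second, we express $\delta$ through a network with delayed and instantaneous edges. We prove that the number of delayed edges needed to attain $\delta$ is bounded in terms of the number of functionals alone (Theorem 1). The bound holds however long the unobservable Jordan chains are.

Third, we give a deterministic polynomial-time test for polynomial identities of fixed degree among a fixed number of entries of $(I-N)^{-1}$, where $N$ is any structured matrix (Theorem 2). The key step shows that every sufficiently large cylindrical wall contains a vertex that can be bypassed without changing any such identity.

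Section II collects preliminaries, and Section III formulates the problem. Section IV reduces it to delay networks, and Section V bounds the number of delayed edges. Section VI develops the identity test. Section VII proves the main theorem and its consequences, and Section VIII concludes.

## II. PRELIMINARIES

### A. Notations

Let $[n]=\{1,\dots,n\}$. We write $[M_1;M_2]$ for stacked matrices, $M[I,J]$ for a submatrix, $M_S$ for the rows indexed by $S$, and ${\cal R}(M)$ for the row space. The unit vector at index $a$ is ${\bf 1}_a$. A *form* is a homogeneous polynomial. Formal power series over a field $K$ are denoted by $K[[s]]$, and poles always refer to $s=0$. "Polynomial time" means deterministic polynomial time, with the parameter $k$ fixed.

We use the following standard interpolation fact.

**(I)** In characteristic zero, a polynomial of degree at most $d$ is zero if it vanishes at all nonnegative integer points with coordinate sum at most $d$.

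For fixed $d$, the number of these points is polynomial in the number of variables.

### B. Graph theory

Paths are simple and directed, and "disjoint" means vertex-disjoint. A *balanced separator* for a vertex set $Y$ in a digraph $D$ is a set $X$ such that each strong component of $D-X$ contains at most $|Y|/2$ vertices of $Y$.

A *wall* consists of disjoint cycles ${\cal C}_1,\dots,{\cal C}_h$ and disjoint paths ${\cal P}_1,\dots,{\cal P}_{2\sigma}$, called *strands*, with the following properties:

- Each ${\cal P}_i\cap{\cal C}_t$ is a nonempty path, possibly a single vertex.
- Each cycle meets the strands in the cyclic order ${\cal P}_1,\dots,{\cal P}_{2\sigma}$.
- The odd (*outward*) strands meet the cycles in increasing order, and the even (*inward*) strands meet them in decreasing order.

**Lemma 1** ([14], [15]). *For all $h,\sigma$ there are an integer $w$ and a polynomial-time algorithm with the following property. Given a digraph, it either finds a wall with $h$ cycles and $2\sigma$ strands as a subgraph, or correctly reports that every vertex set has a balanced separator of size at most $w$.*

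This is the algorithmic directed grid theorem [14, Theorem 1.3], which returns either a cylindrical grid as a butterfly minor or a directed tree decomposition of bounded width. A cylindrical grid is a wall, and undoing a butterfly contraction preserves the presence of a wall. Bounded width gives balanced separators by [15]; see [16, Proposition 2.12 and Lemma 2.18].

### C. Structured system theory

A structured matrix $\bar M$ has fixed zeros and independent free entries. We write $M$ for the matrix whose free entries are distinct indeterminates. Generic rank is rank over the field that they generate. It is unchanged if the indeterminates are replaced by other algebraically independent elements.

Put $O(A,C)=[C;CA;\dots;CA^{n-1}]$ and $Q(A,B)=O(A^\intercal,B^\intercal)^\intercal$. Their generic ranks are computable in polynomial time [7], [8].

The next lemma is a version of the classical fact that nonzero modes of an output-reachable structured system are generically observable.

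**Lemma 2.** *Let $K_0$ be a field and $x$ a tuple of indeterminates. Let $A$ be an $n\times n$ matrix of linear forms in $x$, and let $C$ be a matrix over $K_0[x]$. Suppose that for each variable occurring in $A$, some nonzero $n\times n$ minor of $[sI-A;C]$ does not involve that variable. Then $A$ is nilpotent on $\ker O(A,C)$.*

*Proof:* Let $\chi(s)$ be the characteristic polynomial of $A$ on $\ker O(A,C)$. By the observability decomposition, $\chi$ divides every $n\times n$ minor of $[sI-A;C]$. It is a monic factor of $\det(sI-A)$, so by Gauss's lemma it lies in $K_0[x][s]$, and the divisions hold in that ring. Hence $\chi$ involves none of the variables $x$. Setting $x=0$ shows that $\chi$ divides $s^n$. $\square$

## III. STRUCTURAL FUNCTIONAL DEFICIENCY

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Fx,$$
with $x\in\mathbb R^n$ and $z\in\mathbb R^r$. A combination $q^\intercal z$ is functionally observable if and only if $q^\intercal F\in{\cal R}(O(A,C))$; see [1].

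**Definition 1.** The *functional deficiency* of a structured triple is
$$\delta(\bar A,\bar C,\bar F)={\rm grank}\,[O(\bar A,\bar C);\bar F]-{\rm grank}\,O(\bar A,\bar C).$$

For almost all realizations, the vectors $q$ for which $q^\intercal z$ is functionally observable form a subspace of dimension $r-\delta$. The triple is SFO exactly when $\delta=0$.

As observed in [6], counting independent walks can overestimate ranks of this kind. The following example shows why.

**Example 1.** Take eight states, one sensor at $x_1$, and the edges
$$2\to1,\quad 3\to2,\quad 4\to1,\quad 4\to2,\quad 5\to1,\quad 5\to3,\quad 6\to4,\quad 7\to6,\quad 8\to5.$$
Let the functionals be $x_1,x_2,x_3,x_6$. Write each column of $O$ as a polynomial in $s$. Up to nonzero factors, columns $1,2,3$ are $1,s,s^2$, and columns $4,6,7,5,8$ are
$$sf,\quad s^2f,\quad s^3f,\quad sg,\quad s^2g,\qquad\text{where } f=a+bs,\quad g=c+ds^2.$$
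Thus ${\rm grank}\,O=5$. The walks
$$(4,1,y),\quad (8,5,1,y),\quad (5,3,2,1,y),\quad (7,6,4,2,1,y)$$
never occupy the same vertex at the same time, so the linking bound for $[O;\bar F]$ is $8$. However, the identity $gf=fg$ makes columns $4,5,7,8$ dependent. The true rank is $7$, and $\delta=2$.

Our goal is to detect every such cancellation when $r$, or merely $\delta$, is bounded.

## IV. REDUCTION TO DELAY NETWORKS

This section replaces membership in ${\cal R}(O)$ by the absence of poles in a network.

**Definition 2.** A *delay network* is a digraph, with loops and parallel edges allowed, together with the following data:

- an indeterminate weight $x_e$ and an integer delay $\ell_e\ge0$ for each edge $e$;
- a set $Z$ of *roots* without incoming edges, such that every vertex is reachable from $Z$ along edges of delay zero;
- marked vertices $t_1,\dots,t_r$ and integers $m_1,\dots,m_r$.

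Let $K$ be the field generated over $\mathbb Q$ by the weights. Put
$$N(s)[a,b]=\sum_{e=(a,b)}x_es^{\ell_e},\qquad G(s)=(I-N(s))^{-1}.$$
The entries of $G(s)$ lie in $K[[s]]$. For $q\in K^r$ define
$$v(q)=\sum_j q_js^{-m_j}{\bf 1}_{t_j},\qquad \omega(q)=G(s)v(q).$$
The *rank* of the network is the codimension in $K^r$ of the space of all $q$ such that $\omega(q)_Z$ has no pole.

The construction below uses the standard scaling of a polynomial matrix by the dual variables of an assignment problem; see [17].

**Proposition 1.** *Suppose that $\bar F$ has $r$ rows, none of them zero. One can construct in polynomial time a delay network with $r$ marked vertices and rank $\delta(\bar A,\bar C,\bar F)$, in which all $\ell_e$ and $|m_j|$ are polynomially bounded.*

*Proof:* *Step 1.* Set to zero the rows of $A$ that belong to states with no path to an output. This does not change $O(A,C)$.

If a variable remains in row $i$, replace row $i$ of $sI-A$ by a row of $C$ whose output is reachable from state $i$. The resulting minor is a nonzero entry of $C\,{\rm adj}(sI-A)$, and it does not involve that variable. By Lemma 2, $A$ is nilpotent on $\ker O(A,C)$.

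We claim that a constant row $f$ lies in ${\cal R}(O(A,C))$ if and only if
$$f=y(s)\,[sI-A;C]\quad\text{for some row of power series }y(s).\tag{1}$$
In the coordinates of the observability decomposition, with $f=[f_o,f_u]$, equation (1) reads
$$y_2(sI-A_u)=f_u,\qquad y_1(sI-A_o)+y_3C_o=f_o+y_2A_{21}.$$
The second equation is always solvable, because $[-A_o;C_o]$ has full column rank. Since $A_u$ is nilpotent, the first gives the finite sum $y_2=\sum_j f_uA_u^js^{-j-1}$. This has no pole exactly when $f_u=0$, which proves the claim.

*Step 2.* Let $E$ be a diagonal matrix of new indeterminates. Replacing $A$ by $E^{-1}A$ changes no generic rank. We may therefore rewrite (1), for $f=q^\intercal F$, as follows: $F^\intercal q$ is a power series combination of the columns of
$$P=[sE-A^\intercal,\ C^\intercal].$$

Every term in the entries of $P$ has its own indeterminate. Give cost $1$ to the terms of $sE$ and cost $0$ to the others. No cancellation occurs in a minor of $P$, so its order at $s=0$ is the minimum cost of a perfect matching.

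Choose a minimum-cost matching that covers all rows of $P$. Let $P_0$ consist of the matched columns, ordered so that the matching is the diagonal. By Cramer's rule, $P_0^{-1}P$ has no pole. Our condition is therefore that $P_0^{-1}F^\intercal q$ has no pole.

Assignment duality gives nonnegative integers $\alpha_i,\beta_i=O(n)$ such that ${\rm diag}(s^{\alpha_i})P_0\,{\rm diag}(s^{-\beta_i})$ is polynomial and its matched terms are constant. Write this matrix as $\Lambda(I-N_1(s))$, where $\Lambda$ is the diagonal matrix of matched coefficients. The condition becomes that
$${\rm diag}(s^{-\beta_i})\,(I-N_1(s))^{-1}\Lambda^{-1}{\rm diag}(s^{\alpha_i})F^\intercal q\tag{2}$$
has no pole.

*Step 3.* Form a digraph on $[n]$ with one edge for each term of $N_1(s)$. Add vertices $t_j$, with an edge $(i,t_j)$ of weight $F_{ji}/\Lambda_{ii}$ and delay $\alpha_i$ for each free entry $F_{ji}$. Add roots $z_i$, each with an edge $(z_i,i)$ of new indeterminate weight and delay zero. All these weights are algebraically independent.

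Let $G'(s)$ be the resolvent of this digraph. Up to a nonzero constant, entry $i$ of (2) is $s^{-\beta_i}\sum_jG'(s)[z_i,t_j]q_j$.

Finally, put $\pi_a=\max_i\big(\beta_i-{\rm dist}(z_i,a)\big)$, with distance measured by delay. Then $\pi_{z_i}=\beta_i$. Change the delay of each edge $e=(a,b)$ to $\ell_e+\pi_b-\pi_a$. The new delays are nonnegative, and they vanish along a shortest path that attains $\pi_a$. With $m_j=\pi_{t_j}$ we obtain a delay network in which
$$\omega(q)={\rm diag}(s^{-\pi_a})\,G'(s)\sum_jq_j{\bf 1}_{t_j}.$$
Thus $\omega(q)_Z$ has no pole exactly when (2) has none. $\square$

## V. BOUNDING THE NUMBER OF DELAYED EDGES

An edge is *delayed* if its delay is positive. Let $K_0$ be the field generated by the weights of the other edges, and put $G_0=G(0)$. In this section, degree means total degree in the delayed weights, over $K_0$. The reachability condition in Definition 2 gives
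$$G_0[Z,a]\ne0\quad\text{for every vertex }a.\tag{3}$$

### A. Unobservable vectors of low degree

The first lemma concerns a system in which every coordinate feeds an output directly. It shows that a vector of low degree that stays hidden for a short time must vanish under the dynamics.

**Lemma 3.** *Let $\Gamma$ be a square matrix over $K_0$, and let $g$ be a matrix over $K_0$ without zero columns. Put $J={\rm diag}(x_e)\,\Gamma$, where the $x_e$ are distinct indeterminates. Let $w$ be a vector of forms of degree $d\ge1$ such that $x_e$ divides $w_e$ for every $e$. If $gJ^tw=0$ for $0\le t<2d$, then $J^dw=0$.*

*Proof:* Suppose that $J^dw\ne0$, and choose a monomial occurring in it. This monomial has at most $2d$ variables. Set all other variables to zero and delete the corresponding coordinates, which now vanish in every $J^tw$. The hypotheses persist, and $J^dw$ remains nonzero. We may thus assume that $J$ has order $N\le2d$. By the Cayley–Hamilton theorem, $w\in\ker O(J,g)$.

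The variable $x_e$ occurs only in row $e$ of $J$. Replace that row of $sI-J$ by a row of $g$ that is nonzero in column $e$. The resulting minor has a nonzero coefficient of $s^{N-1}$ and does not involve $x_e$. By Lemma 2, $J$ is nilpotent on $\ker O(J,g)$. Hence $w,Jw,\dots,J^dw$ are linearly independent, and
$$o:={\rm rank}\,O(J,g)\le N-d-1<d.$$

Write $\det(sI-J)=s^{N-o}\psi(s)$, where $\psi(s)=\sum_j\psi_js^{o-j}$ is the characteristic polynomial of the observable part. Then $g\psi(J)=0$, and $\psi_j$ is a form of degree $j$. With $R=(I-J)^{-1}$, define
$$p:=\psi(1)gR=g\big(\psi(1)I-\psi(J)\big)R=\sum_{j<o}\psi_j\,g(I+J+\dots+J^{o-j-1}).$$
This is a polynomial matrix of degree less than $d$. It equals $g$ at $x=0$, so it has no zero column.

Apply $x_e\partial/\partial x_e$ to the identity $gRw=0$, and multiply by $\psi(1)$. Since $x_e\,\partial R/\partial x_e=R{\bf 1}_e{\bf 1}_e^\intercal JR$, we obtain
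$$(p{\bf 1}_e)\,(JRw)_e=-p\,x_e\frac{\partial w}{\partial x_e}.$$
The right side has degree less than $2d$. On the other hand, $JRw=\sum_{t\ge1}J^tw$ is a finite sum of forms of distinct degrees, and it includes $J^dw\neq0$. For some $e$ the left side therefore has degree at least $2d$, a contradiction. $\square$

### B. A degree bound for delay networks

Let $\omega[c]$ denote the coefficient of $s^{-c}$ in $\omega$, and put
$${\cal K}_c=\{q\in K^r:\ \omega(q)_Z[c']=0\text{ for all }c'>c\}.$$
The rank of the network is $r-\dim{\cal K}_0$.

**Lemma 4.** *There is a function $\varphi$ with the following property. If the entries of $q\in{\cal K}_c$ are polynomials of degree at most $d$, then the entries of $\omega(q)[c]$ are polynomials of degree at most $\varphi(r,d)$.*

*Proof:* Shifting all $m_j$, we may assume $c=0$. Write $v=v(q)$ and $\omega=\omega(q)$. Since
$$\omega[0]=G_0\Big(v[0]+\sum_{e=(a,b),\ \ell_e>0}x_e{\bf 1}_a\,\omega_b[\ell_e]\Big),$$
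it suffices to bound the degree of the polar part of $\omega$.

*Step 1: few delay values matter.* Let $o_b$ be the pole order of $\omega_b$, taken as zero if there is no pole. Call $e=(a,b)$ *active* if $\ell_e<o_b$.

Differentiate $\omega_Z$ with respect to the weight of any edge $e=(a,b)$, delayed or not. This shows that
$$G(s)[Z,a]\,s^{\ell_e}\omega_b+\omega(\partial q/\partial x_e)_Z$$
has no pole. The polar parts of the vectors $\omega(q')_Z$, for $q'\in K^r$, form a space of dimension at most $r$. Its nonzero elements therefore have pole orders in a set $\Omega$ of size at most $r$. By (3), $o_b-\ell_e\in\Omega$ for every active edge $e=(a,b)$.

The head $b$ of an active edge is not a root, so it has an incoming edge of delay zero. That edge is active too, and hence $o_b\in\Omega$. Consequently, the active edges have at most $r^2$ distinct delays.

*Step 2: passing to a power series in the weights.* An inactive edge contributes a term $x_es^{\ell_e}\omega_b$ without a pole to the equation $\omega=v+N(s)\omega$. Deleting all inactive delayed edges, while keeping $v$, therefore leaves the polar part of $\omega$ unchanged.

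For a monomial $\mu$ in the active delayed weights, let $\ell(\mu)$ be its total delay. Each term of $v$ is a constant vector times $\mu'\mu\,s^{\ell(\mu)-W}$, where $\mu'$ is a monomial in the inactive delayed weights and $W$ is an integer. Passing through an active edge preserves the pair $(\mu',W)$. We may thus treat each pair separately. The factor $\mu'$ adds at most $d$ to the degree.

Fix a pair, remove the factor $\mu'$, and put $s=1$. We obtain a vector $u$ of formal power series in the active delayed weights. Its homogeneous parts satisfy
$$u^{(i+1)}=G_0\Big(\sum_{e=(a,b)}x_e{\bf 1}_a{\bf 1}_b^\intercal\Big)u^{(i)}\qquad(i\ge d),\tag{4}$$
where the sum is over the active delayed edges. Moreover, $u_Z$ has no monomial of delay less than $W$. We must bound the degree of an arbitrary monomial $\mu$ of $u$ with $\ell(\mu)<W$.

*Step 3: one delay value at a time.* Fix the delay $\lambda$ of an active delayed edge. Call a variable of $u$ *heavy* if its delay exceeds $\lambda$, and *light* otherwise. Let $\mu_+$ be the heavy part of $\mu$, and let $H=\deg\mu_+$. We claim that $\mu$ has fewer than $4^{H+1}(d+2)$ factors of delay $\lambda$. Applying this claim to the at most $r^2$ delay values in decreasing order proves the lemma.

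Suppose that the claim fails. By (4), every monomial of $u^{(i+1)}$ is a multiple of a monomial of $u^{(i)}$ when $i\ge d$. For $d\le i\le\deg\mu$, consider the monomials of $u^{(i)}$ whose heavy part divides $\mu_+$. Such monomials exist. Let $h(i)$ be the least degree of their heavy parts. Then $h$ is nondecreasing, with values in $\{0,\dots,H\}$.

It follows that $h$ is constant on $[m,4m]$ for some $m=4^j(d+2)$ with $0\le j\le H$. Choose a heavy part $\nu$ that attains $h(4m)$. For $m\le i\le4m$, let $y_i$ be the coefficient of $\nu$ in $u^{(i)}$, regarded as a polynomial in the heavy variables. These vectors have three properties.

1. We have $y_{4m}\neq0$.
2. They satisfy (4) with the sum restricted to light edges. Indeed, no proper divisor of $\nu$ occurs as a heavy part in this range.
3. We have $(y_i)_Z=0$. Indeed, every monomial of $\nu y_i$ has delay at most $\ell(\mu_+)+4m\lambda\le\ell(\mu)<W$.

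For light edges $e,f$ and roots $z$, put
$$\Gamma[e,f]=G_0[{\rm head}\,e,\ {\rm tail}\,f],\qquad g[z,f]=G_0[z,\ {\rm tail}\,f],\qquad w_e=x_e\,(y_m)_{{\rm head}\,e}.$$
By (3), $g$ has no zero column. The entries of $w$ are forms of some degree $d'$ with $1\le d'\le m+1$. With $J={\rm diag}(x_e)\Gamma$, property 2 gives
$$y_{m+1+t}=\sum_f G_0{\bf 1}_{{\rm tail}\,f}\,(J^tw)_f\qquad(0\le t<3m).$$
Since $2d'\le2m+2\le3m$, property 3 and Lemma 3 yield $J^{d'}w=0$. Hence $y_{4m}=0$, contradicting property 1. $\square$

**Theorem 1.** *There is a function $\kappa$ with the following property. In every delay network with $r$ marked vertices, the rank is preserved by some substitution of nonnegative integers with sum at most $\kappa(r)$ for the delayed weights. In particular, all but $\kappa(r)$ delayed edges can be deleted.*

*Proof:* Define $L_c$ by $L_cq=\omega(q)_Z[c]$, and stack the matrices $L_c$, $c\ge1$, into $L$. The rank of the network is the rank of $L$.

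We construct polynomial basis matrices $Q_c$ of ${\cal K}_c$ for decreasing $c$, starting with $Q_c=I$ for large $c$. Note that ${\cal K}_{c-1}=Q_c\ker(L_cQ_c)$. If $L_cQ_c=0$, put $Q_{c-1}=Q_c$. Otherwise, choose a nonzero minor $\Delta_c$ of $L_cQ_c$ of maximum order. Cramer's rule gives a basis matrix of $\ker(L_cQ_c)$ whose nonzero entries are signed minors of $L_cQ_c$. Multiply $Q_c$ by this matrix to obtain $Q_{c-1}$.

By Lemma 4, the degrees of $\Delta_c$ and $Q_{c-1}$ are bounded in terms of $r$ and the degree of $Q_c$. The second case occurs at most $r$ times. Hence the product $\Delta=\prod_c\Delta_c$ has degree at most some $\kappa(r)$.

Collect the rows of $L_c$ and the columns of $Q_c$ used in the minors $\Delta_c$ into matrices $L'$ and $Q'$. Then $L'Q'$ is square of order ${\rm rank}\,L$. It is block triangular, because $L_cQ_{c'}=0$ for $c'<c$. Its determinant is therefore $\Delta$. Every substitution with $\Delta\neq0$ preserves the rank of $L$, and (I) supplies one of the required form. $\square$

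## VI. AN IDENTITY TEST FOR STATIC NETWORKS

After Theorem 1, it remains to handle the edges of delay zero, which may form a large digraph with many cycles.

In this section, $D=(V,E)$ is a digraph without parallel edges, with loops allowed. The matrix $N$ has a distinct indeterminate $N[a,b]$ for each edge $(a,b)$, and zeros elsewhere. We fix $k\ge1$ and a set $T$ of at most $k$ *terminals*, and put
$$G=(I-N)^{-1},\qquad H=G[T,T].$$
Let ${\cal X}(D)$ be the Zariski closure of the set of complex values of $H$. A polynomial $\Phi$ satisfies $\Phi(H)\equiv0$ exactly when it vanishes on ${\cal X}(D)$.

To *bypass* a vertex $v\notin T$, delete it and add an edge $(a,b)$ whenever $a,b\ne v$ and both $(a,v)$ and $(v,b)$ were edges. Denote the result by $D/v$, with independent weights on all its edges. Taking a Schur complement shows that
$${\cal X}(D)\subseteq{\cal X}(D/v).\tag{5}$$

We shall find a vertex for which equality holds. The plan is the irrelevant vertex technique of Robertson and Seymour [18]. Bypassing was used by Kratsch and Wahlström [19] to preserve terminal cuts, which correspond to ranks of submatrices of $H$. Here all polynomial relations must be preserved.

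### A. Bands of a wall

A *band* consists of consecutive cycles of a wall, together with the parts of the strands between them. The first and last vertices of a strand in the band are its *input* and *output*.

Regard the band as a network by itself. Let $S$ be the $2\sigma\times2\sigma$ submatrix of its resolvent, with rows indexed by the inputs and columns by the outputs. The next proof adapts the factorization of matrices by planar networks [20].

**Lemma 5.** *For each $\sigma\ge2$ there is an integer $L$ with the following property. In a band with at least $L$ cycles, any proper subset of the rows of $S$ takes a Zariski dense set of values as the weights vary.*

*Proof:* Give every strand edge weight $1$. On the $t$th cycle, let $i\equiv t \pmod{2\sigma}$. Give the arc from ${\cal P}_i$ to ${\cal P}_{i+1}$ weights with product $\gamma_t$, and give the other arcs between strands weight zero.

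Inject signals at the inputs. Let $\xi^t$ be the row vector of signals on the strands between cycles $t$ and $t+1$. Crossing cycle $t$ adds $\gamma_t$ times the signal on ${\cal P}_i$ to the signal on ${\cal P}_{i+1}$. Hence
$$\xi^t=\xi^{t-1}\big(I\pm\gamma_t{\bf 1}_i{\bf 1}_{i+1}^\intercal\big),$$
with the sign determined by the direction of ${\cal P}_{i+1}$.

Iterated commutators of these matrices give all elementary matrices. By Gaussian elimination, every matrix of determinant $1$ is a product of boundedly many of them. Setting the unneeded $\gamma_t$ to zero, a sufficiently long band therefore realizes $\xi^{\rm end}=\xi^0\Psi$ for every $\Psi$ of determinant $1$.

Use the subscripts $+$ and $-$ for outward and inward strands. The matrix $S$ describes the relation
$$(\xi^{\rm end}_+,\ \xi^0_-)=(\xi^0_+,\ \xi^{\rm end}_-)\,S.$$
For any matrix $S$ with $S_{--}$ invertible, this relation is equivalent to $\xi^{\rm end}=\xi^0\Psi$ for a matrix $\Psi$ with $\det\Psi=\det S_{++}/\det S_{--}$. Thus every $S$ with $\det S_{++}=\det S_{--}\ne0$ is realized, and the signals are then uniquely determined by the inputs. A generic $S$ can be brought to this form by scaling one omitted row. $\square$

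### B. Connecting a band to the terminals

Put $\sigma=k+1$, and take $L\ge k+1$ as in Lemma 5. Suppose that $D$ contains a wall with $2\sigma$ strands and $4k^2+3k+1$ disjoint bands ${\cal B}_i$ of $L$ cycles each. We call such a wall *large*.

A set $X$ of at most $k$ vertices is an *entry barrier* if some wall cycle disjoint from $X$ is unreachable from $T$ in $D-X$. At least one strand in each direction avoids $X$. All wall cycles disjoint from $X$ therefore lie in one strong component of $D-X$, which gives the following property.

**(B)** If $X$ is an entry barrier, then no vertex of a wall cycle or band disjoint from $X$ is reachable from $T$ in $D-X$.

*Exit barriers* are defined by reversing all edges. The set $T$ is a barrier of both kinds. Let $X$ and $X'$ be a minimum entry barrier and a minimum exit barrier, of sizes $\rho$ and $\rho'$.

**Lemma 6.** *Some band ${\cal B}$ disjoint from $T\cup X\cup X'$ admits both of the following:*

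- *$\rho$ disjoint paths from $T$ to its inputs, meeting ${\cal B}$ only at their last vertices;*
- *$\rho'$ disjoint paths from its outputs to $T$, meeting ${\cal B}$ only at their first vertices.*

*The two families may intersect each other.*

*Proof:* Obtain $D_i$ from $D$ by deleting the non-wall edges with head in ${\cal B}_i$. Call $i$ *critical* if $D_i$ has an entry barrier $X_i$ of size less than $\rho$. We claim that at most $2k^2$ indices are critical.

Suppose not. Join two critical indices $i,j$ if $X_i$ meets ${\cal B}_j$ or $X_j$ meets ${\cal B}_i$. Every subgraph of this graph has average degree at most $2k-2$, so the graph is $(2k-1)$-colorable. It thus has an independent set $I$ of size $k+1$.

For $i\in I$, let $A_i$ be the set of vertices reachable from $T$ in $D_i-X_i$. By (B), applied in $D_i$, the set $A_i\cup X_i$ misses ${\cal B}_j$ for all other $j\in I$. Put
$$\alpha(a)=|\{i\in I:a\in A_i\}|,\qquad \beta(a)=|\{i\in I:a\in A_i\cup X_i\}|.$$

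Let $(a,b)$ be an edge of $D$ with $\alpha(a)\ge2$. Then $b$ lies in no band ${\cal B}_j$ with $j\in I$. Otherwise we could choose $i\ne j$ with $a\in A_i$, and the edge would belong to $D_i$, giving $b\in(A_i\cup X_i)\cap{\cal B}_j$. The edge therefore belongs to every $D_i$, $i\in I$, and so $\beta(b)\ge\alpha(a)$.

Choose a wall cycle that avoids all $X_i$, $i\in I$. On this cycle $\alpha=0$, while $\beta=k+1$ on $T$. Fix $t$ with $2\le t\le k+1$. On any path from $T$ to the cycle, the first vertex with $\alpha<t$ belongs to
$$X^{(t)}=\{a:\alpha(a)<t\le\beta(a)\}\subseteq\bigcup_{i\in I}X_i.$$
Hence $|X^{(t)}|\ge\rho$. Summing over $t$ gives
$$k\rho\le\sum_a\big(\beta(a)-\alpha(a)\big)=\sum_{i\in I}|X_i|\le(k+1)(\rho-1).$$
This contradicts $\rho\le k$ and proves the claim.

By symmetry, at most $2k^2$ indices are critical for exit barriers. At most $3k$ bands meet $T\cup X\cup X'$. Choose a band ${\cal B}_i$ that is none of these.

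A set of fewer than $\rho$ vertices separating $T$ from ${\cal B}_i$ in $D_i$ would be an entry barrier of $D_i$, since the band has more than $k$ cycles. Menger's theorem thus gives $\rho$ disjoint paths from $T$ to ${\cal B}_i$ in $D_i$. Each first enters the band along a wall edge, and hence at an input. The second family is obtained symmetrically. $\square$

**Proposition 2.** *If $v$ lies on a cycle of a large wall, and this cycle is disjoint from $X\cup X'$, then $v\notin T$ and ${\cal X}(D/v)={\cal X}(D)$.*

*Proof:* Let $U$ consist of $X$ and all vertices unreachable from $T$ in $D-X$. Let $U'$ consist of $X'$ and all vertices that cannot reach $T$ in $D-X'$.

The set $U^\circ=U\setminus X$ contains no terminal, and all in-neighbors of its vertices lie in $U$. The identity $G(I-N)=I$ therefore gives
$$G[T,U^\circ]\,(I-N[U^\circ,U^\circ])=G[T,X]\,N[X,U^\circ].$$
So, for generic weights, the columns of $G[T,U]$ lie in the column space of $G[T,X]$. Symmetrically, the rows of $G[U',T]$ lie in the row space of $G[X',T]$.

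Let $\Delta$ be any matrix supported on $U\times U'$ such that $\tilde G=(I-N-\Delta)^{-1}$ exists. Since $\tilde G-G=G(\Delta+\Delta\tilde G\Delta)G$, we have
$$\tilde G[T,T]\in{\cal L}:=\big\{H+G[T,X]\,Y\,G[X',T]:\ Y\in\mathbb C^{\rho\times\rho'}\big\}.\tag{6}$$

We next show that ${\cal L}\subseteq{\cal X}(D)$ for generic weights. By (6), varying only the weights of edges in $U\times U'$ keeps $H$ in the affine space ${\cal L}$, whose dimension is at most $\rho\rho'$. It suffices to show that the Jacobian of $H$ with respect to these weights has generic rank at least $\rho\rho'$. For this, one point at which that rank is attained is enough.

Take the band and the paths of Lemma 6. By (B), the band lies in $U\cap U'$. Fix generic weights on the paths, let the band weights vary, and set all other weights to zero. Let $G^0$ be the resolvent of the resulting network with the band removed. Let $P$ be the set of penultimate vertices of the incoming paths, and $P'$ the set of second vertices of the outgoing paths. Eliminating the band gives
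$$H=G^0[T,T]+G^0[T,P]\;Y\big(I-G^0[P',P]\,Y\big)^{-1}\,G^0[P',T],$$
where $Y$ is a $\rho\times\rho'$ submatrix of $S$, up to nonzero row and column factors.

The matrix $G^0[T,P]$ has rank $\rho$, as one sees by specializing to the incoming paths alone. Likewise, $G^0[P',T]$ has rank $\rho'$. Since $\rho<2\sigma$, Lemma 5 shows that $Y$ takes a dense set of values. The map $Y\mapsto Y(I-G^0[P',P]Y)^{-1}$ is birational. Hence the image of the band weights has dimension $\rho\rho'$, and the Jacobian has this rank somewhere. This proves ${\cal L}\subseteq{\cal X}(D)$.

Finally, (B) gives $v\in(U\setminus X)\cap(U'\setminus X')$. Thus $v\notin T$, its in-neighbors lie in $U$, and its out-neighbors lie in $U'$. A matrix $\Delta$ supported on $U\times U'$ can therefore cancel all edges at $v$ and put arbitrary weights on all edges created by bypassing $v$. By (6), a dense set of weightings of $D/v$ has its terminal matrix in ${\cal X}(D)$. Together with (5), this proves the proposition. $\square$

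### C. Networks with small separators

The next proof builds a decomposition as in [15] and bounds how often a matching crosses it, as in [21]. It then propagates spanning sets in the manner of Raz and Shpilka [22].

**Proposition 3.** *Fix $k$ and $w$. Suppose that every vertex set of $D$ has a balanced separator of size at most $w$. Given a rational polynomial $\Phi$ of degree at most $k$, one can decide in polynomial time whether $\Phi(H)\equiv0$.*

*Proof:* *Step 1: a binary decomposition.* Say that $W$ *guards* $U$ if every walk that starts and ends in $U$, and has a nonempty interior outside $U$, has an interior vertex in $W$. We split $V$ recursively into two parts, down to singletons, so that each non-singleton part has a guard of size at most $3w+1$.

Start with $(U,W)=(V,\emptyset)$. In later calls, $U$ is a strong component of $D-W$, with $|W|\le2w$. Pick $a\in U$ and put $Y=W\cup\{a\}$. Find a balanced separator $X$ for $Y$, with $|X|\le w$, by enumeration. Put $W^+=X\cup Y$.

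List the strong components of $D-W^+$ inside $U$ in topological order, followed by the single vertices of $U\cap W^+$. Build $U$ by adding these sets one at a time. Every initial union is guarded by $W^+$. Indeed, a walk violating this would avoid $W$, and hence stay in $U$. It would then return from a later component to an earlier one in $D-W^+$.

Each listed component lies in a strong component $D'$ of $D-X$. It is itself a strong component of $D-(X\cup(Y\cap D'))$, and the deleted set has size at most $2w$. We can therefore recurse on it. Since $a$ has been removed, the process terminates.

*Step 2: few columns are relevant.* Let $\hat M=[I-N,\ I[V,T]]$, and index its last columns by a copy $\hat T$ of $T$. A nonzero term in the expansion of a maximal minor corresponds to an injection $\pi:V\to V\cup\hat T$. Here $\pi(a)$ is $a$, an out-neighbor of $a$, or the copy of $a$.

Let $U$ be a part of the decomposition. From each element of $\pi(U)\setminus U$, iterate $\pi$ until reaching $U$ or $\hat T$. These excursions are disjoint. At most $k$ of them end in $\hat T$, and each of the others meets the guard. Thus
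$$|\pi(U)\setminus U|\le c:=3w+1+k.\tag{7}$$
For singletons, (7) is trivial.

*Step 3: spanning sets.* For a part $U$, consider the polynomially many column sets $J$ with $|J|=|U|$ and $|J\setminus U|\le c$. Let $\mu_U(J)$ be the sum of those terms of $\det\hat M[U,J]$ that satisfy (7) at every part contained in $U$.

If $U$ splits into $U_1$ and $U_2$, Laplace expansion expresses $\mu_U$ as an explicit bilinear function of $\mu_{U_1}$ and $\mu_{U_2}$. The same holds for the vectors $f_U=\mu_U^{\otimes k}$, which have polynomial length. Moreover, $f_U$ depends only on the weights of edges with tail in $U$.

For each part $U$, we compute a set of integer weight assignments whose values $f_U$ span all values of $f_U$. For a singleton, use the points in (I) with $d=k$. For $U=U_1\cup U_2$, all pairs of assignments from the two parts suffice, by bilinearity. Gaussian elimination then reduces their number to at most the length of $f_U$. All weights lie in $\{0,\dots,k\}$, so all numbers have polynomial bit length.

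By (7), $\mu_V$ lists the maximal minors of $\hat M$. By Cramer's rule, $\Phi(H)\det(I-N)^k$ is an explicit linear function of $f_V$. It vanishes identically if and only if it vanishes at the retained assignments. $\square$

**Theorem 2.** *For every fixed $k$, the following problem is solvable in polynomial time. Given a structured square matrix $\bar N$, a set $T$ of at most $k$ indices, and a rational polynomial $\Phi$ of degree at most $k$, decide whether $\Phi\big((I-N)^{-1}[T,T]\big)\equiv0$.*

*Proof:* Apply Lemma 1 with the parameters of a large wall. If a wall is found, compute minimum barriers by enumeration and bypass a vertex as in Proposition 2. This removes one vertex and preserves ${\cal X}(D)$. After at most $|V|$ repetitions, Lemma 1 reports small separators, and Proposition 3 applies. $\square$

## VII. COMPUTING THE FUNCTIONAL DEFICIENCY

### A. The main theorem

**Theorem 3.** *For every fixed $k$, there is a deterministic polynomial-time algorithm that computes $\min\{\delta(\bar A,\bar C,\bar F),k\}$ for every structured triple. In particular, ${\rm grank}\,[O(\bar A,\bar C);\bar F]$ is computable in polynomial time whenever $\bar F$ has at most $k$ rows, and more generally whenever $\delta\le k$.*

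*Proof:* The number $\min\{\delta,k\}$ is the maximum of $\delta(\bar A,\bar C,\bar F_I)$ over the sets $I$ of at most $k$ nonzero rows. We may thus assume that $r\le k$.

Construct the delay network of Proposition 1. Substitution cannot increase its rank. By Theorem 1, it suffices to compute the rank for each of polynomially many substitutions, and to take the maximum. Each substitution leaves at most $\kappa=\kappa(r)$ delayed edges, with integer weights.

Fix one substitution. Let $P$ and $P'$ list the tails and heads of the remaining delayed edges, and put $\Delta(s)={\rm diag}(x_es^{\ell_e})$. Then
$$G(s)[z,t_j]=G_0[z,t_j]+G_0[z,P]\,\Delta(s)\big(I-G_0[P',P]\Delta(s)\big)^{-1}G_0[P',t_j].$$
Multiply by $\det(I-G_0[P',P]\Delta(s))$. This factor has constant term $1$, so it does not affect whether $\omega(q)_Z$ has a pole. Each $G(s)[z,t_j]$ becomes a polynomial in $s$. Its coefficients are explicit integer polynomials of degree at most $\kappa+1$ in the displayed entries of $G_0$.

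The rank we need is therefore that of a matrix with $r$ columns and polynomially many rows, where each row involves one root. Each minor has degree at most $r(\kappa+1)$ in entries of $G_0$ indexed by at most $2\kappa+2r$ vertices.

The matrix $G_0$ is the resolvent of the edges of delay zero. Parallel edges can be merged, since sums of disjoint sets of indeterminates are algebraically independent. Theorem 2 now decides which minors vanish. $\square$

**Remark 1.** For almost all realizations, some nonzero functional supported on a set $S$ of states is functionally observable if and only if $\delta(\bar A,\bar C,\bar I_S)<|S|$. Theorem 3 thus lists in polynomial time all groups of at most $k$ states of which the outputs reveal an exact linear combination. Testing SFO state by state finds only the groups of size one.

**Remark 2.** The exponent of the running time comes from Lemmas 1 and 4, and it grows very rapidly with $k$. Theorem 3 is a complexity result. Random substitution remains the practical method when a small probability of error is acceptable.

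### B. Implications for structural target controllability

A triple $(\bar A,\bar B,\bar F)$ is structurally output controllable if $FQ(A,B)$ has full generic row rank. A set $S\subseteq[n]$ is structurally target controllable if $Q(A,B)_S$ has full generic row rank. With $S^c=[n]\setminus S$, we have the identity used in [1]:
$${\rm grank}\,Q(\bar A,\bar B)_S={\rm grank}\,Q(\bar A,\bar B)+\delta(\bar A^\intercal,\bar B^\intercal,\bar I_{S^c})-|S^c|.\tag{8}$$
It holds because appending the unit columns indexed by $S^c$ to $Q$ gives a matrix of rank $|S^c|+{\rm rank}\,Q_S$. Theorem 3 therefore gives the following result.

**Corollary 1.** *For every fixed $k$, ${\rm grank}\,Q(\bar A,\bar B)_S$ is computable in polynomial time for all structured pairs and all $S$ with $|S|\ge n-k$. In particular, structural target controllability of such sets is decidable in polynomial time.*

The next corollary allows arbitrary output patterns.

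**Corollary 2.** *Fix $k$. If ${\rm grank}\,Q(\bar A,\bar B)\ge n-k$, then the generic rank of $FQ(A,B)$ is computable in polynomial time for every $\bar F$. Moreover, structural output controllability is decidable in polynomial time for all triples with at least $n-k$ outputs.*

*Proof:* Under the first hypothesis, the deficiency in (8) is at most $k$ for every $S$. Theorem 3 thus gives a polynomial-time independence test for the rows of $Q$. Independence of columns of $F$ is tested by bipartite matching.

In the Cauchy–Binet expansion of a minor of $FQ$, different column sets of $F$ contribute different monomials in the entries of $F$. Hence the generic rank of $FQ$ is the largest size of a set $S$ that indexes both independent columns of $F$ and independent rows of $Q$. Matroid intersection [23] finds this size in polynomial time.

For the second statement, compute ${\rm grank}\,Q$. If it is less than $n-k$, the triple is not structurally output controllable. Otherwise the first statement applies. $\square$

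## VIII. CONCLUSIONS

We have shown that the generic number of observable combinations of any fixed number of functionals can be computed in deterministic polynomial time, for every structured system. By transposition, the same holds for the generic rank associated with a target set that omits a fixed number of states. The proof bounds the number of delayed edges that matter, and then decides the remaining static identities by bypassing vertices in walls. Our results do not cover unbounded deficiency. They also leave open whether the exponent can be made independent of $k$, and whether bounded deficiency admits a concise graph formula.
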